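\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\B}{\mathcal{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bi}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Condorcet Markets at Even Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Airiau, Dupuis and Grossi matched three types of information markets with three
weighted majority rules, in the binary Condorcet model with a uniform prior and
price-taking traders of equal wealth. The strongest of their results concerns
Kelly traders whose net winnings are subject to a specific tax: as the tax grows,
the market implements majority with the optimal log-odds weights. We give a short,
self-contained proof of all three correspondences from one observation. Demand
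decreases with the price, so the market's decision is the sign of demand at price
$1/2$, and that demand is a weighted count of votes. For taxed markets the argument
also proves that the equilibrium price exists, is unique and converges. Its limit
reproduces the optimal rule on every profile, ties included.

\keywords{Information markets \and Jury theorems \and Weighted majority.}
\end{abstract}

\section{Introduction}

An information market trades contracts whose payment depends on an uncertain event,
and its price is commonly read as a forecast of that event \cite{WZ}. Much of the
theory of these markets consists of formulas for the equilibrium price in terms of
the traders' beliefs. With risk-neutral traders of equal wealth the price is a
quantile, or generalized median, of the beliefs \cite{Manski,CEH}, in a model going
back to \cite{EG}. With Kelly traders \cite{Kelly} it is their mean \cite{BLP}. With
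constant absolute risk aversion it is a logarithmic opinion pool \cite{PW}.

Airiau, Dupuis and Grossi \cite{ADG} let the traders be Condorcet jurors, and let the
market select the alternative with the higher price. In their Theorems 3 and 4,
risk-neutral (`Naive') markets decide as simple majority does, and Kelly markets as
majority with weights $2q_i-1$, where $q_i$ is the competence of juror $i$. These
lead up to their main result, Theorem 5: as a tax parameter $k$ tends to infinity,
taxed Kelly markets decide as majority with weights $\ln\frac{q_i}{1-q_i}$, which is
the most accurate rule \cite{NP,GOF}. Each of their proofs first describes the
equilibrium price and then compares it with $1/2$. This suggests a question:
\emph{can the market's decision be found without solving for its price?}

\paragraph{Contribution}
It can, by looking at what the jurors would do at even odds, that is, at price $1/2$.
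There each juror bets on the alternative she would vote for, with a stake that
depends only on her competence. Total demand at $1/2$ is thus the margin of a weighted
election, and its sign tells on which side of $1/2$ the market clears
(Figure~\ref{fig:commute}). The three theorems correspond to three stakes: $1$,
$2q_i-1$ and, after rescaling and in the limit, $\ln\frac{q_i}{1-q_i}$.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node (1) at (0,1.6) {beliefs};
\node (2) at (0,0) {demand at $1/2$};
\node (3) at (4.5,1.6) {price};
\node (4) at (4.5,0) {decision};
\draw[->] (1) -- node[left] {weighted vote count} (2);
\draw[->] (1) -- node[above] {market} (3);
\draw[->] (3) -- node[right] {compare with $1/2$} (4);
\draw[->] (2) -- node[above] {sign} (4);
\end{tikzpicture}
\caption{Demand at even odds determines the market's decision.}
\label{fig:commute}
\end{figure}

The gain is largest for taxed markets, where the only earlier proof we know is that
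of \cite{ADG}. That proof passes to the limit in the first-order condition, inserts
the limiting strategies in the clearing equation, solves for the price, and converts
the result into a vote count. Here the limit is the value $1/k=0$ of a parameter in
one monotone equation, and the price is never computed. This also closes a gap: the
price formula derived in \cite[Lemma 7]{ADG} does not hold in general
(Section~\ref{sec:examples}).

The model, the tax and the rescaling of stakes by $k$ are due to \cite{ADG}. Locating
an equilibrium by the sign of excess demand is a textbook device, and the Naive and
Kelly strategies and prices are known from the works cited above. What we add is the
use of even-odds stakes as voting weights, and the resulting proof. No result from
the literature is assumed beyond elementary calculus.

\paragraph{Paper outline}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:even} proves the
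even-odds lemma. Section~\ref{sec:untaxed} applies it to Naive and Kelly markets.
Section~\ref{sec:taxed}, which does not depend on Section~\ref{sec:untaxed}, proves the
main theorem. Section~\ref{sec:examples} gives two examples delimiting that theorem,
and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Jurors and elections}

The state of the world is $A$ or $B$, with equal prior probability. Each agent
$i\in N=\{1,\dots,n\}$ receives a signal that matches the state with probability
$q_i\in(1/2,1]$, independently of the others given the state. Her \emph{belief} $b_i$,
the posterior probability of $A$, is $q_i$ or $1-q_i$. We write $\sigma_i=+1$ in the
first case, when she votes for $A$, and $\sigma_i=-1$ in the second. For a competence
profile $\q$, let $\B_\q$ be the finite set of belief profiles $\bb$ of positive
probability.

The \emph{binarization} $\bi{x}$ of $x\in[0,1]$ is $\{1\}$, $\{0,1\}$ or $\{0\}$ according
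as $x$ is above, at or below $1/2$. These values stand for $A$, a tie and $B$. Given
weights $\w$, the \emph{weighted majority} $M^\w(\bi{\bb})$ is $\{1\}$, $\{0,1\}$ or
$\{0\}$ according as the margin
\[
\sum_{i\in N}\sigma_i w_i
\]
is positive, zero or negative. Multiplying all weights by a positive constant does
not change the rule. \emph{Perfect majority} has $w_i=\ln\frac{q_i}{1-q_i}$. An
\emph{infallible} agent ($q_i=1$) then has infinite weight. The margin remains well
defined, since infallible agents vote alike in every $\bb\in\B_\q$.

\subsection{Markets}

An $A$-security costs $p\in(0,1)$ and a $B$-security costs $1-p$. Each pays $1$ if its
state obtains, and nothing otherwise. Every agent has wealth $1$. A stake $s\in[0,1]$
on $A$ gives an agent with belief $b$ the expected utility
\begin{equation}\label{eq:U}
U(b,p,s)=b\,u\bigl(1+T(s/r)\bigr)+(1-b)\,u(1-s),
\qquad\text{where } r=\frac{p}{1-p}.
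\end{equation}
Here $s/r$ is her net gain if she wins, and $T(s/r)$ is what she keeps of it.
Symmetrically, a stake $s$ on $B$ gives her $U(1-b,1-p,s)$. There are three types of
market:
\begin{description}
\item[Naive] $u(x)=x$ and $T(x)=x$.
\item[Kelly] $u(x)=\ln x$ and $T(x)=x$.
\item[Taxed] $u(x)=\ln x$ and $T(x)=(1-e^{-krx})/(kr)$, for a parameter $k>0$.
\end{description}
We use the conventions $\ln 0=-\infty$ and $0\ln 0=0$, and write $x^+=\max(x,0)$.

\begin{definition}[Competitive equilibrium]
Stakes $s_i^A,s_i^B$, at most one of them positive, are \emph{optimal} for $i$ at price
$p$ if they maximize $U(b_i,p,\cdot)$ and $U(1-b_i,1-p,\cdot)$, respectively. The
resulting \emph{demand} of $i$ is her net number of $A$-securities,
\begin{equation}\label{eq:demand}
d_i(p)=\frac{s_i^A}{p}-\frac{s_i^B}{1-p}.
\end{equation}
We call $p$ an \emph{equilibrium price} if $\sum_i d_i(p)=0$ for some optimal stakes.
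\end{definition}

If all beliefs equal $1$, or all equal $0$, nobody takes the other side of the bet,
and we define the price to be the common belief. All theorems below are trivial for
these two profiles, so the proofs leave them aside.

\begin{remark}[Placement of the tax]
Equation (9) of \cite{ADG} prints $\ln T(1+s/r)$, whereas the first-order condition
analyzed there, Equation (11), is that of $\ln(1+T(s/r))$. We follow the latter.
Under the printed version, marginal utility would be at most $bk/(e^{kr}-1)-(1-b)$.
With fallible agents, any fixed price would then clear the market without trade once
$k$ is large.
\end{remark}

\section{Equilibrium Price and Demand at Even Odds}\label{sec:even}

A \emph{schedule} assigns one or more real values to each price in $(0,1)$. Several
values are needed only for indifferent Naive traders. A schedule is \emph{decreasing}
if each of its values at $p$ is strictly greater than each of its values at any
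$p'>p$.

\begin{lemma}[Even odds]\label{lem:even}
Let $d_1,\dots,d_n$ be decreasing schedules, where $d_i$ has the single value
$2\sigma_iw_i$ at $1/2$. Then $D=\sum_i d_i$ takes the value $0$ at no more than one
price $p$, and such a price satisfies $M^\w(\bi{\bb})=\bi{p}$.
\end{lemma}
\begin{proof}
The schedule $D$ is decreasing. So $p$ is unique, and $D(1/2)=2\sum_i\sigma_iw_i$ is
positive, zero or negative according as $p$ is above, at or below $1/2$. \qed
\end{proof}

To pass to the limit in taxed markets we use a standard fact of the same kind.

\begin{lemma}\label{lem:zero}
Let $I$ be an open interval and $\Theta\subseteq\mathbb{R}^m$. Let $F(t,\theta)$ be
continuous on $I\times\Theta$ and strictly decreasing in $t$, with a zero
$t=z(\theta)$ for every $\theta$. Then $z$ is continuous.
\end{lemma}
\begin{proof}
For $t\in I$, the conditions $z(\theta)>t$ and $z(\theta)<t$ are equivalent to
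$F(t,\theta)>0$ and $F(t,\theta)<0$. Hence they define open subsets of $\Theta$. \qed
\end{proof}

\section{Truth-Tracking in Naive and Kelly Markets}\label{sec:untaxed}

\subsection{Naive markets give equal weights}

At even odds a Naive trader stakes all she has, whatever her competence.

\begin{theorem}[{\cite[Theorem 3]{ADG}}]\label{th:naive}
For every $\q$ and $\bb\in\B_\q$, the Naive market has a unique equilibrium price $p$,
and $M^\w(\bi{\bb})=\bi{p}$ for the weights $w_i=1$.
\end{theorem}
\begin{proof}
Here $U(b,p,s)=1+s(b-p)/p$. So $d_i(p)$ is $1/p$ if $p<b_i$, it is $-1/(1-p)$ if
$p>b_i$, and it is anything between the two if $p=b_i$. This schedule is decreasing
and $d_i(1/2)=2\sigma_i$, so Lemma~\ref{lem:even} applies.

For existence, let $m(t)=|\{i:b_i\ge t\}|$. The values of total demand at $p$ are
$\frac{x-np}{p(1-p)}$ for real $x$ with $|\{i:b_i>p\}|\le x\le m(p)$. Take the largest
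$p\in[0,1]$ with $np\le m(p)$. It exists because $m$ is left-continuous, and it lies in
$(0,1)$ because the beliefs are neither all $0$ nor all $1$. For $t$ slightly above $p$
we have $|\{i:b_i>p\}|=m(t)<nt$. Letting $t\to p$ shows that $x=np$ is allowed. \qed
\end{proof}

\subsection{Kelly markets give linear weights}

At even odds a Kelly trader stakes $2q_i-1$.

\begin{theorem}[{\cite[Theorem 4]{ADG}}]\label{th:kelly}
For every $\q$ and $\bb\in\B_\q$, the Kelly market has a unique equilibrium price $p$,
and $M^\w(\bi{\bb})=\bi{p}$ for the weights $w_i=2q_i-1$.
\end{theorem}
\begin{proof}
For $s<1$, the derivative $\partial U/\partial s$ has the sign of $b-p-s(1-p)$. So the
optimal stakes are $(b_i-p)^+/(1-p)$ on $A$ and $(p-b_i)^+/p$ on $B$, and
\[
d_i(p)=\frac{b_i-p}{p(1-p)}=\frac{b_i}{p}-\frac{1-b_i}{1-p}.
\]
Total demand vanishes at the mean belief. Each $d_i$ is decreasing and
$d_i(1/2)=2\sigma_i(2q_i-1)$, so Lemma~\ref{lem:even} applies. \qed
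\end{proof}

\section{Taxed Markets and Perfect Elections}\label{sec:taxed}

\subsection{Optimal stakes}

We put $\eps=1/k$ and measure stakes in units of $\eps$. The first-order condition then
makes sense at $\eps=0$ too, so finite and infinite $k$ can be treated together.

\begin{lemma}\label{lem:stake}
For each $b\in(0,1)$ there is a continuous function $y_b(p,\eps)$ on
$(0,1)\times[0,\infty)$, strictly decreasing in $p$ and zero at $p=b$, such that:
\begin{enumerate}
\item for $\eps=1/k$, the unique maximizer of the taxed utility $U(b,p,\cdot)$ is
$\eps\,y_b(p,\eps)^+$;
\item $y_b(1/2,0)=\ln\frac{b}{1-b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\beta=\frac{b}{1-b}$ and $s=\eps y$, so that $T(s/r)=\eps(1-e^{-y})/r$. For
$0\le s<1$,
\[
\frac{\partial U}{\partial s}=\frac{b}{re^{y}+\eps(e^{y}-1)}-\frac{1-b}{1-\eps y},
\]
which has the sign of
\begin{equation}\label{eq:F}
F=\beta(1-\eps y)-re^{y}-\eps(e^{y}-1).
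\end{equation}
Consider $F$ for all real $y$ and all $\eps\ge0$. As $y$ grows, $F$ decreases strictly
from positive to negative values. Let $y_b(p,\eps)$ be its zero, which is continuous
by Lemma~\ref{lem:zero}. This zero decreases strictly in $p$ because $F$ does, and it
equals $0$ when $r=\beta$. For $\eps>0$ we have $F<0$ at $y=1/\eps$, so $\eps y_b<1$, and
the sign of $\partial U/\partial s$ gives the first claim. For $\eps=0$ and $p=1/2$ we
have $F=\beta-e^y$, which gives the second. \qed
\end{proof}

\subsection{Taxed markets give log-odds weights}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 5]{ADG}}]\label{th:taxed}
For every $\q$, $\bb\in\B_\q$ and $k>0$, the Taxed market has a unique equilibrium price
$p_k(\bb)$. The limit $p_\infty(\bb)=\lim_{k\to\infty}p_k(\bb)$ exists, and
\[
M^\w(\bi{\bb})=\bi{p_\infty(\bb)}
\qquad\text{for the weights } w_i=\ln\frac{q_i}{1-q_i}.
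\]
\end{theorem}
\begin{proof}
Suppose first that all $q_i<1$. For $\eps\ge0$ let
\begin{equation}\label{eq:delta}
\delta_i(p,\eps)=\frac{y_{b_i}(p,\eps)^+}{p}-\frac{y_{1-b_i}(1-p,\eps)^+}{1-p}.
\end{equation}
By Lemma~\ref{lem:stake}, the demand of $i$ is $\eps\,\delta_i(p,\eps)$ when $\eps=1/k$.
Only the first term of \eqref{eq:delta} is present for $p\le b_i$, and only the second
for $p\ge b_i$. On both ranges $\delta_i$ decreases strictly in $p$. The continuous
function $\sum_i\delta_i$ is nonnegative at $p=\min_i b_i$ and nonpositive at
$p=\max_i b_i$. So it has a unique zero $z(\eps)$, which is continuous on $[0,\infty)$
by Lemma~\ref{lem:zero}. Thus $p_k(\bb)=z(1/k)\to z(0)$. Finally,
\begin{equation}\label{eq:half}
\delta_i(1/2,\eps)=2\sigma_i\,y_{q_i}(1/2,\eps),
\end{equation}
which equals $2\sigma_iw_i$ at $\eps=0$. Lemma~\ref{lem:even}, applied to the schedules
$\delta_i(\cdot,0)$, gives $M^\w(\bi{\bb})=\bi{z(0)}$.

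It remains to cover infinite weights. By symmetry, let the infallible agents have
belief $1$, so that $M^\w(\bi{\bb})=\{1\}$. They stake everything on $A$, so each has
demand $1/p$, while the other agents' demands are as above. Total demand is continuous,
decreasing, and positive for small $p$. It tends to $-\infty$ as $p\to1$, because each
demand is at most $1/p$ and some fallible agent has a positive and growing stake on
$B$. So it has a unique zero $p_k(\bb)$. At any fixed $p$, the demands
$\eps\,\delta_i(p,\eps)$ of the fallible agents tend to $0$ as $k\to\infty$, so total
demand is eventually positive. Hence $p_k(\bb)\to1$. \qed
\end{proof}

Two statements about finite taxes follow at once.

\begin{corollary}\label{cor:finite}
Fix $\q$, and let $\w$ be the weights of perfect majority.
\begin{enumerate}
\item For all sufficiently large $k$, we have $M^\w(\bi{\bb})=\bi{p_k(\bb)}$ for every
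$\bb\in\B_\q$ on which perfect majority is not tied.
\item If all $q_i<1$, then $M^{\w^k}(\bi{\bb})=\bi{p_k(\bb)}$ for every $k>0$ and
$\bb\in\B_\q$, where the weights $w_i^k=y_{q_i}(1/2,1/k)$ tend to $w_i$ as $k\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, $\B_\q$ is finite and $p_\infty(\bb)\ne1/2$ on untied profiles. The
second follows from \eqref{eq:half}, Lemma~\ref{lem:even} and the continuity of
$y_{q_i}$. \qed
\end{proof}

\section{Numerical Examples}\label{sec:examples}

The first example shows why ties have to be read off the limiting price. Let
$\q=(\frac45,\frac23,\frac23)$ and $\bb=(\frac45,\frac13,\frac13)$. Perfect majority is
tied, since $\ln4=2\ln2$, and so $p_\infty(\bb)=1/2$. Implicit differentiation of $F=0$
in \eqref{eq:F}, at $r=1$ and $\eps=0$, gives
\[
y_b(1/2,\eps)=\ln\beta-\Bigl(\ln\beta+1-\frac1\beta\Bigr)\eps+O(\eps^2).
\]
Taking $\beta=4$ and $\beta=2$, we obtain the margin
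$w_1^k-w_2^k-w_3^k=\frac{1}{4k}+O(k^{-2})$. So the market selects $A$ for every large
$k$, and the first part of Corollary~\ref{cor:finite} cannot be extended to ties.

\medskip

The second example concerns the step of \cite{ADG} that our proof avoids. The proof
of Lemma 7 there concludes that the limiting log-odds of the price equal the mean
log-odds of the beliefs. Let $\bb=(\frac{18}{19},\frac25)$, with odds $18$ and
$\frac23$. That formula predicts odds $\sqrt{12}$. However, \eqref{eq:F} gives
$y_b(p,0)=\ln(\beta/r)$, so at $p=\frac23$ and $\eps=0$,
\[
\delta_1+\delta_2=\frac{\ln 9}{2/3}-\frac{\ln 3}{1/3}=0.
\]
Hence $p_\infty(\bb)=\frac23$, with odds $2$. The formula would hold if the
\emph{number of securities} demanded were proportional to $\ln(\beta/r)$, as it is
under constant absolute risk aversion \cite{PW}. In the limit of taxed markets it is
the \emph{stake} that has this form, and \eqref{eq:demand} divides the stakes on the two
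sides by $p$ and by $1-p$. These divisors agree at even odds, which is why the formula
still predicts the right decision.

\section{Discussion and Outlook}\label{sec:conc}

The three correspondences of \cite{ADG} have a common cause: when demands are
decreasing, a market is an election in which each juror's weight is her stake at even
odds. Lemma~\ref{lem:even} does not require the agents to share a utility function.
It therefore also determines the decision at any equilibrium price of a market that
mixes Naive, Kelly and taxed traders. This is one case of the extension to
heterogeneous utilities proposed in \cite{ADG}.

The argument keeps the other restrictions of the model: two states, a uniform prior,
symmetric signals, and traders who take the price as given and learn nothing from it.
It also relies on decreasing demand. Determining which utilities yield a weighted
majority rule without that property is a natural next step.

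\end{document}
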